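# Safe Covariate Models in Semi-Supervised Learning: From Mixability to the Number of Parameters That Safety Requires

Claude

*Autonomous unpublished manuscript*

## Abstract

The DRESS estimators reweight labeled data by the ratio of two fitted covariate densities. Their known guarantee against supervised learning assumes that the covariate model is correct. We ask which models keep this guarantee when they are wrong.

We treat smooth identifiable models whose log-densities and their derivatives are locally bounded and whose likelihood is maximized in the interior. The true covariate density is bounded away from zero and infinity, and the two sample sizes grow proportionally. In this setting the worst-case ratio of asymptotic variances is an explicit function of the mixability constant of the model. In particular, DRESS II is always safe exactly when the average of any two root densities of the model lies below another one.

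We compute the constant for every discrete Bayesian network with unrestricted positive tables. We show that every compact piece of a model can be enlarged to a finite-dimensional model that is safe for DRESS II. We then bound the dimension of safe models from below, with the optimal exponent. For $k$ binary features, a model that contains the independence model and is safe for DRESS II needs at least $2^{k/2}-1$ parameters, and $2^{k/2+1}-2$ suffice for even $k$.

## 1 Semi-Supervised Learning

Two independent samples are observed:

$$(x_1,y_1),\dots,(x_n,y_n)\sim p(x,y)\ \text{ i.i.d.},\qquad x'_1,\dots,x'_{n'}\sim p(x)\ \text{ i.i.d.}$$

Here $p(x)$ is the marginal of $p(x,y)$, and $n/n'\to r\in(0,\infty)$. Covariate densities are taken with respect to a probability measure $\mu$ on a measurable space $\mathscr X$.

The target $\alpha_0\in\mathbb R^d$ solves $E[u_\alpha(X,Y;\alpha)]=0$ for a given estimating function $u_\alpha$. The supervised estimator solves the empirical version of this equation. The unlabeled sample enters through a covariate model

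$$\mathscr M_x:=\{g(x;\eta)\mid\eta\in\Theta\},$$

where $\Theta\subset\mathbb R^{d'}$ is open and connected and $d'\ge1$. This model need not contain $p(x)$.

## 2 Notations

Let $\mathscr P$ be the set of covariate densities $p$ with $\log p$ bounded. For finite $\mathscr X$, these are all the positive distributions. We write

$$g_\eta:=g(\cdot;\eta),\qquad \ell_\eta:=\log g_\eta,\qquad s_\eta:=\nabla_\eta\ell_\eta,$$

$$G(p,\eta):=E_p[s_\eta s_\eta^T],\qquad H(p,\eta):=-E_p[\nabla_\eta^2\ell_\eta],$$

$$J:=-E\Big[\frac{\partial u_\alpha(X,Y;\alpha_0)}{\partial\alpha^T}\Big],\qquad \phi:=J^{-1}u_\alpha(x,y;\alpha_0),\qquad \Sigma:=E[\phi\phi^T].$$

Thus $\phi$ and $\Sigma$ are the influence function and the asymptotic variance of the supervised estimator. The order on symmetric matrices is denoted by $\preceq$. Inequalities between functions of $x$ hold $\mu$-almost everywhere.

For $p\in\mathscr P$, we call $(p,\eta)$ a *stationary pair* if $E_p[s_\eta]=0$. We call $\eta$ a *maximizer for $p$* if it maximizes $E_p[\ell_\eta]$ over $\Theta$.

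## 3 Background

For a fixed $\lambda>0$, let $\hat\alpha$ solve

$$\sum_{i=1}^n u_\alpha(x_i,y_i;\alpha)\,w(x_i;\hat\eta,\hat\eta')^\lambda=0,\qquad w(x;\eta,\eta'):=\frac{g(x;\eta')}{g(x;\eta)}.\tag{1}$$

Here $\hat\eta$ is the maximum likelihood estimator (MLE) from the labeled covariates. The choice of $\hat\eta'$ gives two methods, and we attach a number $\tau$ to each.

| method | $\hat\eta'$ is the MLE from | $\tau$ |
|---|---|---|
| DRESS I | the unlabeled covariates | $\lambda(1+r)$ |
| DRESS II | all covariates | $\lambda$ |

The estimators of Kawakita and Takeuchi (2014) have $\lambda=1$. Other exponents correspond to the flattened weights of Shimodaira (2000).

Extending Sokolovska et al. (2008), Kawakita and Takeuchi showed that their estimators are asymptotically no worse than the supervised one when $\mathscr M_x$ is correct. DRESS I also needs $r\le1$. Kawakita (2014) described all semi-supervised influence functions and reconstructed equations of the form (1) from them. One of the devices in that study is the enlargement of $\mathscr M_x$.

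A correct covariate model can be avoided by changing the estimator. Kawakita and Kanamori (2013) fit the ratio directly, and Xu et al. (2025) add a regression correction. However, (1) does not obviously need a correct model either. When the two fits have the same limit, the weights tend to one even if that limit is wrong. This raises two questions.

- For which models $\mathscr M_x$ is (1) safe at every true distribution?
- Can an unsafe model be enlarged to a safe one, and how many parameters does this take?

### 3.1 Problem formulation

**Assumption 1 (regular model).**

1. The function $\ell_\eta(x)$ is $C^3$ in $\eta$. For every compact $C\subset\Theta$, it and its derivatives up to order three are bounded on $\mathscr X\times C$.
2. Distinct parameters give distinct distributions, and the components of $s_\eta$ are linearly independent in $L^2(\mu)$.
3. For every $p\in\mathscr P$, the sets $\{\eta\mid E_p[\ell_\eta]\ge t\}$ are compact. With probability tending to one under $p$, the MLE exists and lies in a fixed compact set.

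For finite $\mathscr X$, the third condition holds if $\min_xg(x;\eta)\to0$ as $\eta$ leaves the compact subsets of $\Theta$. Models are regular unless stated otherwise. We do not assume that maximizers are unique or that $H$ is invertible.

A *learning problem* is a pair $(p(x,y),u_\alpha)$ with $p(x)\in\mathscr P$, $J$ nonsingular and $\Sigma$ finite. We also require $u_\alpha$ to be $C^1$ near $\alpha_0$, with an integrable envelope for its derivative. All our counterexamples estimate a mean, so that $u_\alpha=y-\alpha$ and (1) has a unique root.

**Definition 1 (worst-case ratio).** Let $R(\mathscr M_x)$ be the infimum of the numbers $R\ge1$ with the following property. In every learning problem, (1) has a sequence of roots such that $\sqrt n(\hat\alpha-\alpha_0)$ converges in law to $N(0,V)$ with $V\preceq R\Sigma$. The model is *safe* if $R(\mathscr M_x)=1$.

**Definition 2 (mixing index).** Let $\kappa(\mathscr M_x)$ be the infimum of the numbers $c>0$ such that, for all $\eta_0,\eta_1\in\Theta$, some $\eta\in\Theta$ satisfies

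$$g_\eta^{1/c}\ \ge\ \tfrac12\big(g_{\eta_0}^{1/c}+g_{\eta_1}^{1/c}\big).\tag{2}$$

In both definitions, $\inf\emptyset=\infty$. Condition (2) is mixability in the sense of Vovk (1998), at rate $1/c$, for the logarithmic loss with predictions restricted to $\mathscr M_x$.

Our goals are

- to express $R$ through $\kappa$ (Theorem 8) and to compute $\kappa$ for Bayesian networks (Theorem 9),
- to construct safe enlargements (Theorem 10),
- to find how large safe models must be (Theorems 11 and 12, Corollary 13).

To our knowledge these results are new. Lemma 7, one of the tools, adapts known ideas. For finite outcome spaces, van Erven et al. (2012) characterize the mixability of smooth proper losses by the curvature of the Bayes risk. Van Erven et al. (2015) relate mixability to the central condition, which appears as (c) in that lemma. For exponential families, de Heide et al. (2020) connect the central condition to the ratio of model and true covariances. We give a full proof because we need general $\mathscr X$ and cannot assume unique maximizers.

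### 3.2 Class of all safe models

We begin with the expansion used in Theorem 13 of Kawakita (2014), which does not require a correct model.

**Lemma 3.** Suppose that $\hat\eta$ and $\hat\eta'$ are asymptotically linear on their respective samples, around the same $\eta_0$ and with the same influence function $\nu$. Put $\Gamma:=E[\phi s_{\eta_0}^T]$. Then (1) has an asymptotically normal root with variance

$$V=\Sigma+\frac{\tau}{1+r}\Big(\tau\,\Gamma E[\nu\nu^T]\Gamma^T-\Gamma E[\nu\phi^T]-E[\phi\nu^T]\Gamma^T\Big).\tag{3}$$

*Proof.* Uniformly in $x$,

$$w^\lambda=1+\lambda s_{\eta_0}^T(\hat\eta'-\hat\eta)+O_p(1/n).$$

Since the weights tend uniformly to one and $J$ is nonsingular, a consistent root exists.

Let a bar denote a labeled average and a primed bar an unlabeled average. For both methods,

$$\lambda(\hat\eta'-\hat\eta)=\frac{\tau}{1+r}(\bar\nu'-\bar\nu)+o_p(n^{-1/2}).$$

Expanding (1) therefore gives

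$$\hat\alpha-\alpha_0=\bar\phi+\frac{\tau}{1+r}\Gamma(\bar\nu'-\bar\nu)+o_p(n^{-1/2}).$$

The samples are independent, so (3) follows. $\square$

Kawakita (2014) allows general estimating functions for $\eta$. The next lemma shows that they give no further safe methods. It is a converse to the variance reduction studied by Henmi and Eguchi (2004).

**Lemma 4.** Let $p(x)=g(x;\eta_0)$ and $s:=s_{\eta_0}$. Replace the MLEs by estimators as in Lemma 3 with $E[\nu s^T]=I$, as holds for smooth unbiased estimating functions. If $V\preceq\Sigma$ in every learning problem with this marginal, then $\nu=G^{-1}s$, the influence function of the MLE.

*Proof.* Write $\nu=G^{-1}s+\nu^\perp$, where $\nu^\perp$ is orthogonal to $s$. Estimate the mean of $y=v^TG^{-1}s-t\,v^T\nu^\perp$. Then $\Gamma=v^T$. By (3), $V-\Sigma$ equals a constant independent of $t$ plus

$$\frac{2\tau t}{1+r}E[(v^T\nu^\perp)^2].$$

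Letting $t\to\infty$ gives $v^T\nu^\perp=0$ for every $v$. $\square$

**Lemma 5 (ties).** If some $p\in\mathscr P$ has two maximizers, then $\hat\alpha$ is inconsistent in some learning problem.

*Proof.* Let $\eta_0\ne\eta_1$ be maximizers. Let $C$ be a compact set that contains them and, with probability tending to one, contains $\hat\eta$ and $\hat\eta'$. Define

$$b(\eta):=\operatorname{Cov}_p(\ell_\eta,\ \ell_{\eta_1}-\ell_{\eta_0}),\qquad 5\delta:=b(\eta_1)-b(\eta_0)>0.$$

Let $P_n$ and $P_n'$ be the empirical measures defining $\hat\eta$ and $\hat\eta'$. Put

$$Z_n(\eta):=\sqrt n\,(E_{P_n}-E_p)[\ell_\eta],\qquad Z'_n(\eta):=\sqrt n\,(E_{P'_n}-E_p)[\ell_\eta].$$

The class $\{\ell_\eta\mid\eta\in C\}$ is bounded and Lipschitz in $\eta$, hence Donsker (van der Vaart, 1998, Example 19.7). So $(Z_n,Z_n')$ converges in law, in the uniform norm, to an invertible linear transform of two independent copies of a centered Gaussian process with covariance $\operatorname{Cov}_p(\ell_\eta,\ell_\zeta)$.

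The support of this process is the closed linear span of its covariance functions, and so it contains all multiples of $b$. Hence the event

$$\|Z_n-b\|_\infty<\delta,\qquad\|Z_n'+b\|_\infty<\delta$$

has probability bounded away from zero for large $n$.

Since $\eta_0$ and $\eta_1$ are maximizers for $p$, we have $Z_n(\hat\eta)\ge Z_n(\eta_1)$ and $Z_n'(\hat\eta')\ge Z'_n(\eta_0)$. On the event above, it follows that $b(\hat\eta)\ge b(\eta_1)-2\delta$ and $b(\hat\eta')\le b(\eta_0)+2\delta$. Thus $(\hat\eta,\hat\eta')$ lies in the compact set

$$D:=\{(\eta,\eta')\in C^2\mid b(\eta)-b(\eta')\ge\delta\}.$$

At each point of $D$ the function $w^\lambda$ is nonconstant, so it is correlated with some bounded function of mean zero. By compactness, finitely many such functions form a vector $y=y(x)$ for which $|E_p[yw^\lambda]|/E_p[w^\lambda]$ is bounded away from zero on $D$. By the uniform law of large numbers, the weighted mean of $y$ does not converge in probability to $E_p[y]=0$. $\square$

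The next lemma turns inequalities between expectations into a pointwise inequality.

**Lemma 6.** Let $h$ be a bounded measurable function with $E_p[h-\ell_\eta]\le0$ for every stationary pair $(p,\eta)$. Then $\{\eta\mid\ell_\eta\ge h\}$ is nonempty and compact.

*Proof.* For $\beta\ge1$, put $\Psi_\beta(\eta):=\int e^{\beta(h-\ell_\eta)}d\mu$. By Jensen's inequality and Assumption 1, its sublevel sets are compact.

Let $\eta$ minimize $\Psi_\beta$, and put $p:=e^{\beta(h-\ell_\eta)}/\Psi_\beta(\eta)$. Then $p\in\mathscr P$ and $(p,\eta)$ is stationary. Therefore

$$0\le\int p\log p\,d\mu=\beta E_p[h-\ell_\eta]-\log\Psi_\beta(\eta)\le-\log\Psi_\beta(\eta).$$

So the compact sets $\{\Psi_\beta\le1\}$ are nonempty. They decrease in $\beta$ because $L^\beta(\mu)$ norms increase. Their intersection is $\{\eta\mid\ell_\eta\ge h\}$. $\square$

**Lemma 7.** For $0<c<\infty$, the following are equivalent.

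- (a) $G\preceq cH$ at every stationary pair.
- (b) Every $p\in\mathscr P$ has a unique maximizer, and $G\preceq cH$ there.
- (c) $E_p[(g_\zeta/g_\eta)^{1/c}]\le1$ for every stationary pair $(p,\eta)$ and every $\zeta\in\Theta$.
- (d) Condition (2) can be satisfied for all $\eta_0,\eta_1$.

*Proof.* Note that $G$ is always positive definite.

(a)⇒(b). Every critical point of $\eta\mapsto E_p[\ell_\eta]$ is a nondegenerate local maximum. Each gradient ascent trajectory stays in a compact set, so it converges to one of these points. Their basins are disjoint open sets covering the connected set $\Theta$. Hence there is exactly one critical point.

(b)⇒(a). Let $(p,\eta)$ be stationary, and put $p_t:=(1-t)g_\eta+tp$ for $t\in[0,1]$. Every $(p_t,\eta)$ is stationary. The set $T$ of $t$ for which $\eta$ is the maximizer for $p_t$ is closed and contains $0$.

Let $t\in T$. Then $H(p_t,\eta)$ is positive definite. So for $t'$ near $t$, the only critical point for $p_{t'}$ in a fixed ball around $\eta$ is $\eta$ itself. The maximizers for all $p_{t'}$ lie in the union of a superlevel set for $p_0$ and one for $p_1$, which is compact. By uniqueness they tend to $\eta$ as $t'\to t$, and so they eventually equal $\eta$. Thus $T$ is open, and $1\in T$.

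(a)⇒(c). Let $(p,\eta)$ be stationary, let $p'\in\mathscr P$, and put $p_t:=p+t(p'-p)$. By the implicit function theorem, the unique critical point $\eta_t$ for $p_t$ is $C^1$ in $t$. Define

$$\Phi(t):=E_{p_t}[\ell_{\eta_t}],\qquad b_t:=\int(p'-p)s_{\eta_t}\,d\mu.$$

Then $\Phi'(t)=\int(p'-p)\ell_{\eta_t}d\mu$ and $\dot\eta_t=H^{-1}b_t$. By (a) and Bessel's inequality,

$$\Phi''(t)=b_t^TH^{-1}b_t\le c\,b_t^TG^{-1}b_t\le c\int\frac{(p'-p)^2}{p_t}d\mu=c\,\frac{d^2}{dt^2}\mathrm{KL}(p_t\|p).$$

Integrating twice gives

$$E_{p'}[\ell_\zeta-\ell_\eta]\le\Phi(1)-\Phi(0)-\Phi'(0)\le c\,\mathrm{KL}(p'\|p).$$

Take $p'=pF/E_p[F]$ with $F:=(g_\zeta/g_\eta)^{1/c}$. The inequality becomes $\log E_p[F]\le0$.

(c)⇒(d). By Jensen's inequality, Lemma 6 applies to $h=c\log\frac12(g_{\eta_0}^{1/c}+g_{\eta_1}^{1/c})$.

(d)⇒(b). Let $\eta$ be a maximizer for $p$, and let $F$ be as above. Iterating (2) gives, for each $\varepsilon=2^{-j}$, a member of the model above $g_\eta(1-\varepsilon+\varepsilon F)^c$. Hence $E_p[\log(1-\varepsilon+\varepsilon F)]\le0$. Dividing by $\varepsilon$ and letting $\varepsilon\to0$ gives $E_p[F]\le1$.

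If $\zeta$ is also a maximizer, then $E_p[\log F]=0$. This forces $F=1$, and so $\zeta=\eta$. Finally, $\zeta\mapsto E_p[F]$ is maximal at $\eta$, where its Hessian is $c^{-2}G-c^{-1}H$. Hence $G\preceq cH$. $\square$

These lemmas answer the first question.

**Theorem 8 (exact worst-case ratio).** For every regular model, with $\kappa=\kappa(\mathscr M_x)\in[1,\infty]$,

$$R(\mathscr M_x)=1+\frac{\tau\kappa\,\max\{\tau\kappa-2,\,0\}}{1+r}.\tag{4}$$

In particular, the model is safe if and only if $\tau\kappa\le2$, that is, if and only if (2) holds with $c=2/\tau$.

*Proof.* At $p=g_\eta$ we have $G=H$, so $\kappa\ge1$ by Lemma 7.

Suppose that $p$ has a unique maximizer and that $H$ is positive definite there. By Assumption 1, both MLEs are consistent and have influence function $\nu=H^{-1}s$.

Choose vectors $v_j$ with $Gv_j=\gamma_jHv_j$ and $v_i^TGv_j=\delta_{ij}$. The functions $v_j^Ts$ are orthonormal. For $z\in\mathbb R^d$, put $\sigma_j:=E[z^T\phi\;v_j^Ts]$. Then (3) reads

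$$z^TVz=z^T\Sigma z+\frac1{1+r}\sum_j\sigma_j^2\,\tau\gamma_j(\tau\gamma_j-2),\qquad\sum_j\sigma_j^2\le z^T\Sigma z.\tag{5}$$

For the mean of $y=v_j^Ts(x)$, this gives

$$\frac V\Sigma=1+\frac{\tau\gamma_j(\tau\gamma_j-2)}{1+r}.\tag{6}$$

Let $\kappa<\infty$. By Lemma 7, the calculation applies to every $p\in\mathscr P$, and $\kappa$ is the supremum of all the eigenvalues $\gamma_j$ that occur. The same lemma shows that (2) holds exactly for $c\ge\kappa$. Now (5) gives the upper bound in (4), and (6) gives the lower bound.

It remains to show that $R(\mathscr M_x)<\infty$ implies $\kappa<\infty$. By Lemma 5, each $p$ has a unique maximizer $\eta$. It is also the maximizer for $p_t:=(1-t)p+tg_\eta$, and $H(p_t,\eta)$ is positive definite for $t>0$. By (6), $G(p_t,\eta)\preceq cH(p_t,\eta)$ for a constant $c$ depending only on $R(\mathscr M_x)$, $\tau$ and $r$. Letting $t\to0$ gives condition (b) of Lemma 7. $\square$

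**Example 1: DRESS II.** For $\lambda=1$, the model is safe exactly when, for all $\eta_0,\eta_1$, some $\eta$ satisfies

$$\sqrt{g_\eta}\ge\tfrac12\big(\sqrt{g_{\eta_0}}+\sqrt{g_{\eta_1}}\big).$$

This condition does not depend on $r$.

**Example 2: DRESS I.** For $\lambda=1$, the condition is $\kappa\le2/(1+r)$. At $r=1$, the safe models are those closed under averaging of densities. For $r>1$ there are none.

**Example 3: concave parametrizations.** If $\Theta$ is convex and $g(x;\eta)^{1/c}$ is concave in $\eta$ for every $x$, then $\kappa\le c$.

### 3.3 Bayesian networks

Let $x=(x_1,\dots,x_k)$, where each feature has finitely many levels and at least two. Fix a directed acyclic graph on the features. Write $\mathrm{pa}(i)$ for the parents of $i$ and $\mathrm{fa}(i):=\mathrm{pa}(i)\cup\{i\}$ for its family. The network model is

$$g(x;\eta)=\prod_{i=1}^k\eta_i(x_i\mid x_{\mathrm{pa}(i)}),$$

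with unrestricted positive conditional tables. It is regular, and in general it is a curved exponential family.

**Theorem 9.** The mixing index of this model is the largest number $\omega$ of features whose families are pairwise incomparable under inclusion.

*Proof.* A pair $(p,\eta)$ is stationary exactly when each table equals the corresponding conditional distribution of $p$. The scores are then the sums $v^Ts=\sum_if_i$, where $f_i$ is any function of $x_{\mathrm{fa}(i)}$ with $E_p[f_i\mid x_{\mathrm{pa}(i)}]=0$. Each factor of $g$ is affine in the parameter, so

$$v^TGv=E_p\Big[\Big(\sum_if_i\Big)^2\Big],\qquad v^THv=\sum_iE_p[f_i^2].$$

If $i\ne j$ and $\mathrm{fa}(i)\subset\mathrm{fa}(j)$, acyclicity gives $\mathrm{fa}(i)\subset\mathrm{pa}(j)$. Hence $f_i$ and $f_j$ are orthogonal under $p$. By the theorem of Dilworth (1950), a finite partially ordered set whose largest antichain has $\omega$ elements splits into $\omega$ chains. Orthogonality within chains and the Cauchy–Schwarz inequality across chains give $G\preceq\omega H$. Thus $\kappa\le\omega$.

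For the converse, let $I$ be a set of $\omega$ features with incomparable families. Label two levels of each feature by $0$ and $1$. For $j\in I$, let $x^{(j)}$ equal $0$ on $\mathrm{pa}(j)$ and $1$ elsewhere. Define

$$p:=\varepsilon\,\delta_{(0,\dots,0)}+\frac{1-\varepsilon}{\omega}\sum_{j\in I}\delta_{x^{(j)}}.$$

For $i,j\in I$ we have $\mathrm{fa}(i)\not\subset\mathrm{pa}(j)$. Therefore

$$p(x_{\mathrm{fa}(i)}=0)=\varepsilon,\qquad p(x_{\mathrm{pa}(i)}=0)\ge\frac{1-\varepsilon}{\omega},$$

and $\pi_i:=p(x_i=0\mid x_{\mathrm{pa}(i)}=0)=O(\varepsilon)$. Take

$$f_i:=1\{x_{\mathrm{pa}(i)}=0\}\big(1\{x_i=0\}-\pi_i\big)\quad(i\in I),\qquad f_i:=0\quad(i\notin I).$$

Then $\sum_iE_p[f_i^2]\le\omega\varepsilon$. The all-zero point alone gives

$$E_p\Big[\Big(\sum_if_i\Big)^2\Big]\ge\varepsilon\,(\omega-O(\varepsilon))^2.$$

These quantities are continuous in $p$, so we may perturb $p$ to be positive. Letting $\varepsilon\to0$ gives $\kappa\ge\omega$. $\square$

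For $\lambda=1$, DRESS II is therefore safe exactly when no three families are pairwise incomparable. The network with arrows from $x_1$ and $x_2$ to both $x_3$ and $x_4$ is safe. A Markov chain on four features is not. The independence model on $k\ge2$ features has worst-case ratio $1+k(k-2)/(1+r)$.

## 4 Construction of Safe Models

No regular model is safe when $\tau>2$. When $\tau<2$, every compact piece of a model has a safe enlargement, even if its densities span an infinite-dimensional space.

**Theorem 10 (model enlargement).** Let $\{g_0(x;\xi)\mid\xi\in\Xi\}$ satisfy the first two conditions of Assumption 1, and let $C\subset\Xi$ be compact. For every $\tau<2$ there is a safe regular model that contains $g_0(\cdot;\xi)$ for all $\xi\in C$.

*Proof.* We first recover $\xi$ from finitely many probabilities. The scores are linearly independent, so for each $\xi$ there is a finite partition of $\mathscr X$ whose cell probabilities define an injective immersion near $\xi$. Any two distinct parameters, and all nearby pairs, are separated by the probability of some set. Both properties survive refinement.

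Apply compactness to pairs in a compact neighborhood of $C$. We obtain one finite partition $\mathscr B_0$ whose probability vector $\bar t(\xi)$ embeds a neighborhood of $C$.

Extend the inverse of this embedding to a $C^3$ map $\xi(\bar t)\in\Xi$ on an open neighborhood of $\bar t(C)$. Let $\chi$ be a smooth function with compact support in that neighborhood and equal to one on $\bar t(C)$. Put

$$A(x;\bar t):=\chi(\bar t)\log g_0(x;\xi(\bar t)),$$

extended by zero. This function and its derivatives in $\bar t$ up to order three are bounded uniformly in $x$ and $\bar t$. By the Arzelà–Ascoli theorem, $\{A(x;\cdot)\mid x\in\mathscr X\}$ is totally bounded in $C^2$ on the closed simplex.

Fix $0<\varepsilon<1/4$. There is thus a finite measurable refinement $\mathscr B$ of $\mathscr B_0$ with the following property. Within each cell, the first and second derivatives of $A$ in any direction $\bar v$ vary by at most $\varepsilon|\bar v|_1$ and $\varepsilon|\bar v|_1^2$, respectively. We discard null cells.

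For a positive probability vector $t=(t_B)_{B\in\mathscr B}$, let $\bar t$ be its aggregation to $\mathscr B_0$. Define

$$g(x;t):=t_B\,\frac{e^{A(x;\bar t)}}{\int_Be^{A(\cdot;\bar t)}d\mu}\qquad(x\in B).$$

If $t$ lists the cell probabilities of $g_0(\cdot;\xi)$ with $\xi\in C$, this density is $g_0(\cdot;\xi)$.

Write $\log g=\log t_B+\rho(x;t)$. The function $\rho$ is bounded, as are its derivatives up to order three, and $t$ is the vector of cell probabilities of $g(\cdot;t)$. Hence the model is regular.

Let $\sum_Bv_B=0$ and put $\|v\|^2:=\sum_Bv_B^2/t_B$, so that $|v|_1\le\|v\|$. The derivative $\partial_v\rho$ is $\partial_vA$ minus its conditional mean in the cell. The derivative $\partial_v^2\rho$ is $\partial_v^2A$ minus its conditional mean, minus the conditional variance of $\partial_vA$. Therefore

$$|\partial_v\rho|\le\varepsilon|v|_1,\qquad|\partial_v^2\rho|\le2\varepsilon|v|_1^2.$$

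Let $(p,t)$ be stationary. The likelihood equation in the direction $e_B-e_{B'}$ gives

$$\Big|\frac{p(B)}{t_B}-\frac{p(B')}{t_{B'}}\Big|\le2\varepsilon.$$

The $t$-weighted mean of these ratios is one, so $|p(B)/t_B-1|\le2\varepsilon$ for every $B$. It follows that

$$v^THv\ge(1-4\varepsilon)\|v\|^2,\qquad v^TGv\le\big(\sqrt{1+2\varepsilon}+\varepsilon\big)^2\|v\|^2.$$

By Lemma 7, $\kappa\le(1+2\varepsilon)^2/(1-4\varepsilon)$. This is at most $2/\tau$ for small $\varepsilon$. $\square$

## 5 Smallest Safe Models

We now show that enlargements can be forced to be large. The richness of a family is measured by the integral of Shtarkov (1987),

$$S(\mathscr M_x):=\int\sup_\eta g(x;\eta)\,d\mu(x).$$

It cannot decrease under enlargement. It equals $N$ when a model on $N$ cells approximates every point mass.

We use Minkowski's centroid inequality (see Bonnesen and Fenchel, 1934). If a convex body $K\subset\mathbb R^{d'}$ has centroid $v_*$, then $v_*-(v-v_*)/d'\in K$ for every $v\in K$. For a concave parametrization as in Example 3, one could apply this to the parameter set. A general model comes with no such parametrization, so we apply it in each tangent space and then use Lemma 6.

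**Theorem 11 (dimension bound).** A regular model with $d'$ parameters and $\kappa<\infty$ has a member $g_{\eta_*}$ such that

$$g_\zeta\le(d'+1)^\kappa\,g_{\eta_*}\qquad\text{for all }\zeta\in\Theta.\tag{7}$$

Hence $S(\mathscr M_x)\le(d'+1)^\kappa$, and every safe regular model satisfies

$$d'\ \ge\ S(\mathscr M_x)^{\tau/2}-1.\tag{8}$$

*Proof.* Fix $\eta$ and put $F_\zeta:=(g_\zeta/g_\eta)^{1/\kappa}$. Consider the bounded concave function

$$b\mapsto\sup\{E_p[F_\zeta]\mid p\in\mathscr P,\ E_p[s_\eta]=b\}.$$

The densities $g_\eta(1+a^Ts_\eta)$ with small $a$ show that $0$ is an interior point of its domain. By Lemma 7(c), its value at $0$ is at most one. A supergradient $v_\zeta$ at $0$ therefore satisfies $E_p[F_\zeta]\le1+v_\zeta^TE_p[s_\eta]$ for all $p\in\mathscr P$. Thus

$$0\le F_\zeta\le1+v_\zeta^Ts_\eta.$$

The set $K:=\{v\mid1+v^Ts_\eta\ge0\}$ is closed and convex, and it has nonempty interior. It is also bounded. Indeed, a recession direction would give a nonnegative score with mean zero under $g_\eta$, and such a score vanishes.

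Let $v_*$ be the centroid of $K$. Since $v_\zeta\in K$, Minkowski's inequality gives

$$F_\zeta\le1+v_\zeta^Ts_\eta\le(d'+1)(1+v_*^Ts_\eta).$$

The right side does not depend on $\zeta$.

Let $\zeta_1,\zeta_2,\dots$ be dense in $\Theta$. For every stationary pair $(p,\eta)$ and every $j$, we obtain $E_p[\max_{i\le j}F_{\zeta_i}]\le d'+1$. By Jensen's inequality,

$$h_j:=\max_{i\le j}\ell_{\zeta_i}-\kappa\log(d'+1)$$

satisfies the hypothesis of Lemma 6. The sets $\{\eta\mid\ell_\eta\ge h_j\}$ are thus nonempty, compact and decreasing. By continuity in $\zeta$, any point $\eta_*$ of their intersection satisfies (7).

Integrating (7) gives the bound on $S$, and Theorem 8 gives (8). $\square$

The compactness hypothesis in Theorem 10 cannot be dropped. On $[0,1]$, the densities proportional to $e^{\xi x}$, $\xi\in\mathbb R$, have supremum at least $1/(e(1-x))$. So $S=\infty$, and every regular model containing them has $R=\infty$, whatever the exponent $\lambda>0$.

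The next theorem shows that the bound is sharp. It includes noninteger indices, which are the ones relevant to DRESS I.

**Theorem 12 (sharpness).** Let $c\ge1$ be real.

1. For every $d'$, the constant $(d'+1)^c$ is the smallest that can be used in (7) for all regular models with $d'$ parameters and $\kappa\le c$.
2. For every integer $m\ge2$, there is a regular model on a finite set with
$$\kappa\le c,\qquad d'=\lceil c\rceil(m-1),\qquad S\ge m^c/9.$$

Consequently, the exponent $\tau/2$ in (8) is optimal for every $\tau\in(0,2]$.

*Proof.* For the first statement, let $t$ be a positive probability vector of length $d'+1$, and let $M>0$. On $d'+2$ cells, take

$$g(\cdot;t):=\frac{(M,\,t_1^c,\dots,t_{d'+1}^c)}{M+\sum_it_i^c}.$$

This model is regular. The vectors $g^{1/c}$ are exactly the vectors of unit $\ell^c$ norm in the convex cone $\{(M^{1/c}\sum_ia_i,\ a)\mid a>0\}$. The average of two of them lies in the cone and has norm at most one, so it lies below its normalization. Hence $\kappa\le c$.

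Every $t$ has a coordinate $t_i\le1/(d'+1)$. In that cell, the supremum of the model exceeds $g(\cdot;t)$ by a factor of at least $(d'+1)^cM/(M+1)$. Let $M\to\infty$.

For the second statement with integer $c$, take $c$ independent features with $m$ levels each.

Otherwise write $c=j+q$ with an integer $j\ge1$ and $0<q<1$. Let $t$ and $z$ be positive probability vectors of length $m$. Put $u_b:=1+mz_b$ and $\psi(u):=4u-u^q$. Define a model on $m^2+2m$ cells by the probabilities

$$\frac{t_au_b^q}{9m}\quad(1\le a,b\le m),\qquad\frac{\psi(u_b)}{9m}\quad(1\le b\le m),\qquad\frac{z_b}{9}\quad(1\le b\le m).$$

They sum to one because $\sum_bu_b=2m$. The parameters can be recovered smoothly from these probabilities, and some cell tends to zero at the boundary. So the model is regular.

We claim that each probability, raised to the power $1/(1+q)$, is concave in $(t,z)$. The first type gives a weighted geometric mean of affine functions, and the third type is clear. For the second type, when $u\ge1$ we have $\psi'\ge3$ and

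$$\psi\psi''\le4q\le\frac{q}{1+q}(\psi')^2,$$

which is the required condition.

Each of the $m^2$ cells of the first type has supremum at least $m^{q-1}/9$. Hence $S\ge m^{1+q}/9$.

Finally, add $j-1$ independent features with $m$ levels each. The power $1/c$ of each new probability is a weighted geometric mean of positive concave functions, so it is concave. By Example 3, $\kappa\le c$. The dimension is $(j+1)(m-1)$, and $S\ge m^c/9$. Taking $c=2/\tau$ proves the last assertion. $\square$

For the independence model, we can now compare all regular enlargements of a given size.

**Corollary 13.** Consider the regular models on $\{0,1\}^k$, $k\ge2$, that contain all positive product distributions.

1. For DRESS II with $\lambda=1$, the smallest dimension $d'_{\min}$ of a safe model satisfies
$$2^{k/2}-1\ \le\ d'_{\min}\ \le\ 2^{\lfloor k/2\rfloor}+2^{\lceil k/2\rceil}-2.$$
2. Fix $\tau$ and $r$. Let $k,d'\to\infty$ with $\log k=o(\log d')$ and $\log d'=o(k)$. Then, over the models with at most $d'$ parameters,
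$$\inf R(\mathscr M_x)=\frac{1+o(1)}{1+r}\Big(\frac{\tau k}{\log_2d'}\Big)^2.$$

*Proof.* Every such model has $S=2^k$. By Theorem 11,

$$\kappa\ge\frac{k}{\log_2(d'+1)}.$$

With Theorem 8, this gives both lower bounds.

For the upper bounds, split the features into $m$ groups. Let the groups be independent, with an unrestricted distribution in each. This is a Bayesian network, and $\kappa=m$ by Theorem 9.

Two balanced groups prove the first statement. For the second, use $m=\lceil k/b\rceil$ groups of size at most $b:=\lfloor\log_2(d'/k)\rfloor$. The dimension is at most $k2^b\le d'$, and $m=(1+o(1))\,k/\log_2d'\to\infty$. Now apply (4). $\square$

Every ratio of two positive product distributions has the form $\exp(\theta_0+\theta^Tx)$. Fitting this ratio directly takes $k+1$ parameters and is no worse than supervised learning when $n<n'$ (Kawakita and Kanamori, 2013). Corollary 13 thus gives an exponential separation between fitting the ratio and dividing two maximum likelihood fits.

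## 6 Conclusion

For regular covariate models, the worst-case variance of DRESS is determined by the mixing index. For a Bayesian network, this index is the width of its collection of families. When $\tau<2$, compact pieces of models have safe enlargements. Every safe regular model needs at least $S^{\tau/2}-1$ parameters, and this exponent is optimal for $\tau\le2$.

Two questions remain open. First, Assumption 1 excludes unbounded scores, as in Gaussian models, and likelihoods maximized on the boundary. Second, for noninteger $2/\tau$, the models of Theorem 12 do not contain the independence model. For DRESS I with $\lambda=1$ and $r<1$, we therefore know only that the smallest safe enlargement of the binary independence model has between $2^{k(1+r)/2}-1$ and $2^k-1$ parameters.
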